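# PaZO Revisited: A Short Proof of the Convergence Rate of Preconditioned Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the two convergence theorems that Zhao, Ding, Fang and Lin state for PaZO, a zeroth-order method preconditioned by a power of the Hessian. After a change of variables, the averaged iterate is a sum of noise terms with explicit weights. One scalar inequality then settles least squares, and a second settles general objectives. No covariance recursion, stationary distribution, or splitting into bias and variance processes is needed. The original statements leave some constants and uniformity requirements implicit. We make them explicit and show by examples that they cannot be dropped.

## 1 Introduction

Zeroth-order methods replace a gradient by a difference of two function values along a random direction. Zhao et al. [9] multiply that direction by $H^{-\alpha}$, where $H$ is the Hessian, and call the resulting method PaZO. Their main result says that the leading term in the excess risk of the tail average is
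$$\frac{D_\alpha}{T},\qquad D_\alpha=\operatorname{tr}(H^{1-2\alpha})\operatorname{tr}(H^{2\alpha-1}).$$
It is stated for least squares in [9, Theorem 3.5] and for general objectives in [9, Theorem 3.8]. By Cauchy–Schwarz, $D_\alpha\ge d^2$, and $\alpha=1/2$ attains this value.

The proof in [9] follows the cross-covariance matrix of every pair of iterates. For general objectives it also leaves work undone. The one-step errors are not summed over time, the first $T$ steps are linearized although the localization hypothesis starts at time $T$, and its inequality (36) omits a Taylor remainder. This raises three questions.

A. Can the least squares rate be obtained without solving a covariance recursion?

B. Does the same argument reach general objectives, with the exact exponential rate of the initial error?

C. On what must the implicit constants depend?

We answer them as follows.

1. (Answer to Question *A*.) Three elementary bounds on the averaging weights reduce the theorem to one scalar sum, and that sum telescopes.
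2. (Answer to Question *B*.) The same reduction applies. We bound the sum by comparing $\sqrt{f-f(\theta^*)}$ with a deterministic decreasing sequence. A single drift inequality controls the burn-in, the nonlinear remainder and the state dependence of the noise.
3. (Answer to Question *C*.) With all constants absolute, the printed statements are false. Section 3 specifies the constants, and Appendix B shows that each dependence or qualification discussed there is needed. The rates are those of [9].

**Notations.** We write $|\cdot|$ for the Euclidean or operator norm, $|w|_A^2=w^\top Aw$, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $x_+=\max(x,0)$. The order $\preceq$ is the semidefinite order, and $\mathbb E_t$ denotes expectation given the first $t$ steps. As in [9], $\lesssim$ hides constants and logarithmic factors.

## 2 Related Work

**Averaging for Least Squares:** The shortest analyses we know concern first-order SGD. Jain et al. [3] split the iterates into bias and variance processes, construct the stationary covariance, and bound it by a series of operators on matrices. Meterez et al. [4] replace the operators by a recursion for the diagonal of the covariance, which they solve separately for bias and variance. They also telescope the energy of the bias process. Our inequality (8) is a discounted form of that step, applied to the whole process, and it is the only recursion we need for least squares. Expanding an average with deterministic matrix weights goes back to Polyak and Juditsky [6]. Up to normalization, our weights are the filter polynomials of Zhao, Li and Gu [10]. The papers [4, 10] seek finer spectral bounds than we do.

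**Averaging for General Objectives:** Linearization with a moment bound on the remainder is the standard approach [2, 5, 6, 7]. The closest result is Theorem 3 of Sheshukova et al. [7]. It assumes co-coercivity, takes a fourth-moment bound on the iterates as an input, and forgets the starting point at a rate set by global strong convexity. Here the preconditioner varies with the iterate, only third moments are available, and the required rate is set by the Hessian at the minimizer. Our drift argument combines Lyapunov functions built from $f$, as in Gadat and Panloup [2], with the classical comparison method for differential inequalities.

**Zeroth-order Methods:** Chen et al. [1] identify the asymptotic covariance of averaged random-direction methods, which accounts for the matrix $N$ below. Song et al. [8] study the mean-square stability of two-point methods. We know of no treatment of the two PaZO theorems other than [9].

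## 3 Theoretical Guarantees for PaZO

The statements are numbered as in [9]. Their proof is in Appendix A.

### 3.1 Problem Setup

Let $f(\theta)=\mathbb E F(\theta;\zeta)$ on $\mathbb R^d$ have minimizer $\theta^*$ and Hessian $H(\theta)$, with $H=H(\theta^*)\succ0$. Fix $\alpha\in[-\frac12,\frac12]$ and a starting point $\theta_0$.

**Definition 3.1 (PSPSA).** For $P=H(\theta)^{-\alpha}$ and $u\sim\mathcal N(0,I)$ independent of $\zeta$, put
$$\tilde\nabla F(\theta;\zeta)=\frac{F(\theta+\mu Pu;\zeta)-F(\theta-\mu Pu;\zeta)}{2\mu}\,Pu .$$
For $\mu=0$ this means the limit $Puu^\top P\nabla F(\theta;\zeta)$, which is the estimator analyzed in [9].

**Definition 3.2 (PaZO).** The iteration is $\theta_{t+1}=\theta_t-\eta\tilde\nabla F(\theta_t;\zeta_t)$, with a fresh independent pair $(u_t,\zeta_t)$ at each step.

**Assumption 3.3 (Noise at the Minimizer).** $\mathbb E[\nabla F(\theta^*;\zeta)\nabla F(\theta^*;\zeta)^\top]=H$.

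Throughout,
$$A=H^{1-2\alpha},\qquad \lambda=\lambda_{\min}(A),\qquad q=1-\eta\lambda,\qquad \mathcal E_T=\mathbb E f\Big(\frac1T\sum_{t=T}^{2T-1}\theta_t\Big)-f(\theta^*).$$

### 3.2 Case Study: Least Squares Regression

Let $\zeta=(x,y)$ and $F=(y-\langle\theta,x\rangle)^2/(2\sigma^2)$, where $\sigma^2$ is the noise variance. This is the normalization that gives Assumption 3.3 in [9, (7)].

**Assumption 3.4 (Fourth Moments).** For some $\kappa\ge1$ and all $B\succeq0$, we have $\mathbb E[xx^\top Bxx^\top]\preceq\kappa\sigma^4\operatorname{tr}(HB)H$.

**Theorem 3.5 (Least Squares).** *Under Assumptions 3.3 and 3.4, let $\kappa\eta(d+2)\operatorname{tr}A\le1/500$. Then, for all $T\ge1$ and $\mu\ge0$,*
$$\mathcal E_T\le\frac{q^T}{\eta T}|\theta_0-\theta^*|^2_{H^{2\alpha}}+\frac35\cdot\frac{D_\alpha+2d}{T}.\tag{1}$$

For $d\ge3$ the last term is at most $D_\alpha/T$, so (1) gives the inequality of [9] with its printed constants. For $d\le2$ it is at most $9D_\alpha/(5T)$, and the printed constant $1$ is false (Example B.1). No lower bound on $\eta$ or $T$ is needed.

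Since $\lambda_{\max}(H)\operatorname{tr}(H^{-2\alpha})\ge\operatorname{tr}A\ge d\lambda$, our step-size condition holds whenever
$$\eta\le c_0\,\frac{\lambda_{\min}(H)}{\lambda_{\max}(H)\operatorname{tr}(H^{-2\alpha})\operatorname{tr}A},\qquad c_0=\frac{\lambda_{\min}(H)^{-2\alpha}}{1500\,\kappa}.$$
This is the condition of [9] with its implicit constant specified. The factor $\lambda_{\min}(H)^{-2\alpha}$ is also what step (e) of [9, (43)] requires. Without it the method can diverge (Example B.1).

### 3.3 General Functions

**Assumption 3.6 (Uniformly Continuous Gradients).** Each $F(\cdot;\zeta)$ is continuously differentiable, and $\|\nabla F(\theta;\zeta)-\nabla F(\theta';\zeta)\|_3\to0$ uniformly as $|\theta-\theta'|\to0$.

This holds if the sample gradients share a modulus of continuity. In [9] the assumption is worded sample by sample, but it is used, in (26) there, as a Lipschitz bound common to the samples. Some uniformity over samples is necessary (Example B.3).

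**Assumption 3.7 (Smooth Powers of the Hessian).** Every $H(\theta)$ is invertible, and for all $\beta\in[-1,1]$,
$$|H(\theta)^\beta-H(\theta')^\beta|\le\rho|\beta|\,|\theta-\theta'|^{|\beta|}.$$

**Theorem 3.8 (General Functions).** *Under Assumptions 3.3, 3.6 and 3.7, let $1/(\lambda T)\lesssim\eta\le1/\lambda_{\max}(A)$ and $0\le\mu\le\sqrt\eta$. Suppose that $\|\theta_t-\theta^*\|_3\le\epsilon_0$ for $T\le t<2T$. Then*
$$\mathcal E_T\le(1+\log T)\frac{q^{2T}}{\eta^2T^2}|\theta_0-\theta^*|^2_{H^{4\alpha-1}}+\frac{20D_\alpha}{T}+C(\eta\rho+\eta^2)\epsilon_0^2.\tag{2}$$
*The constant $C$ depends on the problem, including $\alpha$ and $\theta_0$, and on the constants in the lower bound for $\eta$. It does not depend on $\eta$, $T$, $\mu$ or $\epsilon_0$.*

The bound in [9] has the same first two terms, up to logarithmic factors, and the remainder
$$\overline{\mathrm{Err}}=O\big(\eta\rho\epsilon_0^3+\eta\rho\epsilon_0^{2|\alpha|+1}+\eta^2\epsilon_0+\eta^2\rho\epsilon_0^{2|\alpha|}\big).$$
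We always have $\epsilon_0^2\le\epsilon_0^3+\epsilon_0^{2|\alpha|+1}$. Hence (2) implies that bound for bounded $\epsilon_0$, which is the regime of [9]. When $\rho>0$ it does so for every $\epsilon_0$, because then $\eta^2=O(\eta\rho)$. In the remaining case, $\rho=0$ with $\epsilon_0$ unbounded, the printed bound is false (Example B.1), while (2) still holds. The constant in the remainder must depend on the objective and on $\theta_0$ (Examples B.1 and B.2).

## 4 Conclusion

Both convergence theorems follow from one expansion of the tail average. The Gaussian fourth moment produces $D_\alpha$, and the other effects of noise and nonlinearity enter through one weighted scalar sum. For least squares that sum telescopes. For general objectives it is bounded by comparison with a deterministic sequence.

## A Proof of Theorem 3.5 and Theorem 3.8

Step I is common to both theorems, and the paragraph **Least Squares** completes Theorem 3.5. Steps II–IV prove Theorem 3.8.

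**Step I. Expand the average.** Put $w_t=H^\alpha(\theta_t-\theta^*)$ and $g_t=H^\alpha\tilde\nabla F(\theta_t;\zeta_t)$, so that $w_{t+1}=w_t-\eta g_t$. At $\theta=\theta^*$ and $\mu=0$, this estimator is $g^*=uu^\top H^{-\alpha}\nabla F(\theta^*;\zeta)$. For symmetric $B$, the Gaussian fourth moment is $\mathbb E[uu^\top Buu^\top]=\operatorname{tr}(B)I+2B$. Assumption 3.3 therefore gives
$$\mathbb E[g^*g^{*\top}]=N:=\operatorname{tr}(A)I+2A,\qquad \operatorname{tr}N=(d+2)\operatorname{tr}A,\qquad D':=\operatorname{tr}(A^{-1}N)=D_\alpha+2d .$$

Write $g_t=Aw_t+R_t+\xi_t$, where $\xi_t=g_t-\mathbb E_tg_t$. Let $Q=I-\eta A$; in both theorems $0\preceq Q\preceq qI$. Unrolling $w_{t+1}=Qw_t-\eta(\xi_t+R_t)$ shows that $\bar w=\frac1T\sum_{t=T}^{2T-1}w_t$ satisfies
$$TA\bar w=\eta^{-1}W_{-1}w_0-\sum_sW_s(\xi_s+R_s).\tag{3}$$
Here and below, sums over $s$ run from $0$ to $2T-1$, and
$$W_s=\eta A\sum_{t=\max(T,s+1)}^{2T-1}Q^{t-1-s}=Q^{(T-1-s)_+}-Q^{2T-1-s}.$$
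These matrices commute with $A$ and $N$. With $\omega_s=q^{(T-1-s)_+}\le1$, the two expressions give
$$0\preceq W_s\preceq\omega_sI,\qquad W_s\preceq\eta TA,\qquad \sum_sW_s=\sum_{t=T}^{2T-1}(I-Q^t)\preceq TI.\tag{4}$$

Let $\ell$ be the expression for $\bar w$ in (3) with the terms $R_s$ omitted. Martingale differences are orthogonal, so
$$\mathbb E|\ell|_A^2=\frac{|W_{-1}w_0|_{A^{-1}}^2}{\eta^2T^2}+\frac1{T^2}\sum_s\operatorname{tr}\big(A^{-1}W_s^2\,\mathbb E[\xi_s\xi_s^\top]\big).\tag{5}$$
By (4), the numbers $\operatorname{tr}(A^{-1}W_s^2N)$ sum to at most $TD'$, and each is at most $\omega_s\min(D',\eta T\operatorname{tr}N)$. Also $\mathbb E[\xi_s\xi_s^\top]\preceq\mathbb E[g_sg_s^\top]$. Thus, whenever $\mathbb E[g_sg_s^\top]\preceq(k+v_s)N$ for numbers $k,v_s\ge0$,
$$\mathbb E|\ell|_A^2\le\frac{|W_{-1}w_0|_{A^{-1}}^2}{\eta^2T^2}+\frac{kD'}T+\frac{\min(D',\eta T\operatorname{tr}N)}{T^2}\sum_s\omega_sv_s.\tag{6}$$

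**Least Squares.** Central differences are exact for quadratics. With $z=H^{-\alpha}x/\sigma$ we get $g=g^*+uu^\top zz^\top w$ and $\mathbb E[zz^\top]=A$. Hence $R_s=0$ and $2\mathcal E_T=\mathbb E|\ell|_A^2$.

Set $n_s=\mathbb E|w_s|^2$, $r_s=\mathbb E|w_s|_A^2$ and $\gamma=\kappa\eta\operatorname{tr}N\le1/500$. Assumption 3.4 gives $\mathbb E[zz^\top w_sw_s^\top zz^\top]\preceq\kappa r_sA$. The inequality $(a+b)(a+b)^\top\preceq1.1\,aa^\top+11\,bb^\top$ and the Gaussian formula then yield
$$\mathbb E[g_sg_s^\top]\preceq(1.1+11\kappa r_s)N.\tag{7}$$
Since $11\gamma\le\frac12$ and $r_s\ge\lambda n_s$,
$$n_{s+1}=n_s-2\eta r_s+\eta^2\mathbb E|g_s|^2\le qn_s-\tfrac12\eta r_s+1.1\,\eta^2\operatorname{tr}N.\tag{8}$$
Multiply by $\omega_s$ and sum. As $q\omega_s\le\omega_{s-1}$, the sum telescopes:
$$\sum_s\omega_sr_s\le2q^Tn_0/\eta+4.4\,\eta T\operatorname{tr}N .$$
Insert this in (6), bounding the minimum by $\eta T\operatorname{tr}N$ for the first summand and by $D'$ for the second. By (4), $|W_{-1}w_0|^2_{A^{-1}}\le\eta Tq^Tn_0$. Therefore
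$$2\mathcal E_T\le(1+22\gamma)\frac{q^Tn_0}{\eta T}+(1.1+48.4\gamma)\frac{D'}T,$$
which proves (1). ∎

**Step II. Bound one step for a general objective.** From now on $c,C>0$ denote constants with the dependence allowed in Theorem 3.8. They may change from line to line. Until the last paragraph of the proof we assume $\eta\le\eta_0$, a sufficiently small constant of the same kind.

*The objective.* The Hessian is continuous and invertible, so it is positive definite everywhere. Divide Assumption 3.7 by $|\beta|$ and let $\beta\to0$ to get $|\log H(\theta)-\log H|\le\rho$. Thus $cI\preceq H(\theta)\preceq CI$. On this range, a matrix power is a Lipschitz function both of the matrix and of its logarithm. With $w=H^\alpha(\theta-\theta^*)$, it follows that
$$|H(\theta)^\beta-H^\beta|\le C\rho\min(|w|,1)\qquad(|\beta|\le1).\tag{9}$$
Define
$$\varphi(w)=f(\theta)-f(\theta^*),\quad S=\sqrt\varphi,\quad h(w)=H^\alpha H(\theta)^{-2\alpha}H^\alpha\nabla\varphi(w),\quad m(w)=\sqrt{1+|w|^2}-1.$$
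The function $S$ is Lipschitz and comparable to $|w|$. The function $m$ is convex and comparable to $\min(|w|^2,|w|)$. Since $\nabla^2\varphi(0)=A$, Taylor's formula and (9) give
$$|h-Aw|\le C\rho m,\qquad \varphi\le\tfrac12|w|_A^2+C\rho|w|m\le|w|_A^2+C\rho^2m^2.\tag{10}$$
We have $\langle\nabla\varphi,h\rangle\ge c|\nabla\varphi|^2\ge c\varphi$ everywhere. Near zero, $\langle\nabla\varphi,h\rangle=|Aw|^2+O(|w|^3)\ge\frac74\lambda\varphi$. For sufficiently small constants $c,\delta>0$, these two bounds combine into
$$\frac{\langle\nabla\varphi,h\rangle}{2S}\ge cS+\tfrac34\lambda\min(S,\delta)\qquad(w\ne0).\tag{11}$$

*The estimator.* At a fixed $\theta$,
$$g=H^\alpha Puu^\top P\cdot\frac12\int_{-1}^1\nabla F(\theta+r\mu Pu;\zeta)\,dr.\tag{12}$$
Averaging over $\zeta$ replaces $F$ by $f$. The Hessian of $f$ is $\rho$-Lipschitz and the term linear in $r$ integrates to zero, so
$$|\mathbb Eg-h|\le C\rho\mu^2\le C\rho\eta.\tag{13}$$
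Cutting a segment into short pieces, Assumption 3.6 gives, for every $\tau>0$,
$$\|\nabla F(\theta;\zeta)-\nabla F(\theta^*;\zeta)\|_3\le\tau+C_\tau|\theta-\theta^*|.$$
In particular, $g-H^\alpha Puu^\top P\nabla F(\theta^*;\zeta)$ lies in $L^3$. Since $\theta_T\in L^3$, we have $g\in L^3$ at some $\theta$. Averaging over $u$ there shows that $\nabla F(\theta^*;\zeta)\in L^3$.

Now (9) and (12) give $\|g-g^*\|_3\le C\tau+C'_\tau(|w|+\mu)$. Choose $\tau$, and then $\eta_0$, so that this is at most $\frac12\sqrt\lambda+C|w|$. Since $N\succeq3\lambda I$, we obtain
$$\|g\|_3\le C(1+|w|),\qquad \mathbb E[gg^\top]\preceq(3+C|w|^2)N,\qquad \mathbb E|g|^2\ge\tfrac12\lambda-C|w|^2.\tag{14}$$

**Step III. Compare with a deterministic sequence.** Guided by (11), set
$$a_0=S(w_0),\qquad a_{t+1}=a_t-\tfrac34\eta\lambda\min(a_t,\delta).$$
This sequence spends at most $C/\eta$ steps above $\delta$ and is geometric afterwards. Hence, for $\eta\lambda\le\frac45$,
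$$a_t^2\le Ca_0^2\big(1-\tfrac34\eta\lambda\big)^{2t}\le C|w_0|\,q^t\big(1-\tfrac14\eta\lambda\big)^t.\tag{15}$$
We claim that
$$\|m(w_t)\|_2+\mathbb E|w_t|^2\le C(a_t^2+\eta).\tag{16}$$

Let $Z=Z_t=S(w_t)-a_t$ and $\Delta=Z_{t+1}-Z_t$. Since $S$ is Lipschitz and $a_t\le a_0$, (14) gives $\mathbb E_t|\Delta|^3\le C\eta^3(1+Z_+)^3$. Smoothness of $\varphi$, (13) and (14) give
$$\mathbb E_t\varphi(w_{t+1})\le\varphi(w_t)-\eta\langle\nabla\varphi(w_t),h(w_t)\rangle+C\eta^2(1+Z_+)^2.$$
Suppose $Z>0$, so that $S(w_t)\ge\max(a_t,Z)$. Apply $\sqrt y\le\sqrt x+(y-x)/(2\sqrt x)$ and (11). The last term of (11) pays for the decrease of $a_t$, leaving
$$\mathbb E_t\Delta\le-c\eta Z+C\eta^2(1+Z)^2/Z .$$

We use the test function $\psi(Z)=Z_+^4/(1+Z_+)$, which is quartic near zero but needs only third moments. It is $C^3$, with $\psi'''=6-6(1+Z_+)^{-4}\in[0,6]$, and it satisfies $3\psi\le Z\psi'\le4\psi$ and $0\le Z^2\psi''\le12\psi$. Taylor's formula gives $\psi(Z+\Delta)\le\psi+\psi'\Delta+\frac12\psi''\Delta^2+|\Delta|^3$. For either sign of $Z$, therefore,
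$$\mathbb E_t\psi(Z_{t+1})\le(1-c\eta)\psi(Z)+C\eta^2Z_+^2(1+Z_+)+C\eta^3(1+Z_+)^3 .$$
Here $Z_+^2(1+Z_+)\le4(\sqrt\psi+\psi)$ and $(1+Z_+)^3\le16(1+\psi)$. Moreover $C\eta^2\sqrt\psi\le\frac12c\eta\psi+C'\eta^3$. For small $\eta_0$, and with new constants, we get
$$\mathbb E\psi(Z_{t+1})\le(1-c\eta)\mathbb E\psi(Z_t)+C\eta^3 .$$
Since $Z_0=0$, it follows that $\mathbb E\psi(Z_t)\le C\eta^2$ for every $t$.

Finally, $S(w_t)\le2\max(a_t,Z_t)$ implies $m(w_t)\le C\big(a_t^2+\sqrt{\psi(Z_t)}\big)$. This bounds the first term of (16). The second follows because $|w|^2=m^2+2m$ and $a_t^2+\eta\le C$.

**Step IV. Sum the errors.** Put
$$b=\frac{q^T|w_0|_{A^{-1}}}{\eta T}=\frac{q^T|\theta_0-\theta^*|_{H^{4\alpha-1}}}{\eta T},\qquad \Gamma=\frac1T\sum_s\omega_s(a_s^2+\eta).$$
Since $\omega_sq^s\le q^{T-1}$, summing (15) gives $\Gamma\le C(b+\eta)$. We now use (16) three times.

- By (6) and (14), $\mathbb E|\ell|_A^2\le b^2+3D'/T+C\Gamma/T$.
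- By (10) and (13), $|R_s|\le C\rho(m(w_s)+\eta)$. So (3) and (4) give $\|\bar w-\ell\|_2\le C\rho\Gamma$.
- Since $m$ is convex and $\omega_s=1$ for $s\ge T$, we have $\|m(\bar w)\|_2\le C\Gamma$.

Insert these in the bound (10) for $\varphi(\bar w)$. We have $D'\le3D_\alpha$, and $C\Gamma/T\le C'b^2+1/T$ for small $\eta_0$. Hence
$$\mathcal E_T\le Cb^2+\frac{19D_\alpha}T+C\rho^2\eta^2.\tag{17}$$

It remains to put (17) in the form (2). Since $1/(\lambda T)\lesssim\eta\le\eta_0$, a small $\eta_0$ makes $T$ so large that $Cb^2\le(1+\log T)b^2$. If $\eta T<1$, the last term of (17) is at most $1/T$. If $\eta T\ge1$, expand $|w_t-\eta g_t|^2$ and use $|\mathbb E_tg_t|\le C(|w_t|+\eta)$ with the last inequality of (14):
$$\mathbb E|w_{t+1}|^2\ge(1-C\eta)\mathbb E|w_t|^2+c\eta^2 .$$
Summing the geometric series gives $\epsilon_0^2\ge c\,\mathbb E|w_T|^2\ge c'\eta$, so $\rho^2\eta^2\le C\eta\rho\epsilon_0^2$. This proves (2) for $\eta\le\eta_0$.

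For $\eta>\eta_0$, the bound $\varphi\le C|w|^2$ and Jensen's inequality give $\mathcal E_T\le C\epsilon_0^2\le C\eta_0^{-2}\eta^2\epsilon_0^2$, which again implies (2). ∎

## B Further Analysis of the Constants and Assumptions

These examples justify the qualifications in Section 3. They are not used in the proof.

**Example B.1 (Absolute Constants).** Take least squares with $\alpha=\frac12$, $\sigma=1$ and $\theta_0=\theta^*$. Let $x=\sqrt\nu\,z$ with $z$ uniform on $\{\pm1\}^d$, and let the label noise $\varepsilon$ be an independent random sign. Then $H=\nu I$, $A=I$, and all assumptions hold with $\kappa=3$ and $\rho=0$. The estimator $g=uu^\top z(z^\top w-\varepsilon)$ does not involve $\nu$. With $p=d(d+2)$, $n_t=\mathbb E|w_t|^2$ and the weights viewed as scalars, (5) gives
$$n_{t+1}=(1-2\eta+p\eta^2)n_t+p\eta^2,\qquad 2\mathcal E_T=\frac1{T^2}\sum_sW_s^2\big(p+(p-1)n_s\big).$$

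(i) Fix $\eta\in(0,1]$. Then $T^{-1}\sum_sW_s^2\to1$, and $n_s\ge p\eta^2$ for $s\ge1$. So $\liminf T\mathcal E_T>p/2$. For $d\le2$ we have $p/2\ge d^2=D_\alpha$, and the constant $1$ in [9, Theorem 3.5] fails.

(ii) For $\nu=d^2$, the step-size restriction of that theorem reads $\eta\lesssim1$. But for $\eta>2/p$, the sequence $n_t$ grows exponentially. So does $\mathcal E_T$, because $W_{2T-2}=\eta$.

(iii) For $\eta=1$, the same term gives $\mathcal E_T\ge d^{4T-2}/(2T^2)$. Gaussian moments and $\|z^\top w\|_4\le3^{1/4}|w|$ give $1+\|w_{t+1}\|_3\le Kd(1+\|w_t\|_3)$ with an absolute $K\ge1$. So $\epsilon_0=\nu^{-1/2}(Kd)^{2T}$ is admissible, and $\overline{\mathrm{Err}}=O(\epsilon_0)$. Fix $d>K$ and let $T\to\infty$. The choice $\nu=1$ refutes [9, Theorem 3.8] for $\rho=0$ and unbounded $\epsilon_0$. The choice $\nu=(Kd)^{4T}$ has $\epsilon_0=1$ and shows that the constant in the remainder cannot be absolute.

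**Example B.2 (The Starting Point).** Let $d=1$, $\alpha=\mu=0$ and $F=f(\theta)+\zeta\theta$, with $\zeta$ a random sign. Choose $f$ smooth and even, with $\frac12\le f''\le1$, $f''(0)=1$, and $f''=\frac12$ outside $[-1,1]$. The assumptions hold for some $\rho$.

For large $\tau$, let $X$ solve $X'=-f'(X)$ with $X(\tau)=1$. Then $X(0)\le2e^{\tau/2}$, and $e^{-r}\le X(\tau+r)\le1$ for $r\ge0$. Take $\theta_0=X(0)$, $T=\lceil e^{K\tau}\rceil$ and $\eta=\tau/T$. We use Burkholder's inequality in the form $\|\sum_jY_j\|_3^2\le C\sum_j\|Y_j\|_3^2$ for martingale differences. Together with Gronwall's inequality, it gives $\|\theta_t-X(\eta t)\|_3\le e^{O(\tau)}\sqrt\eta$ for $t\le2T$.

For a large fixed $K$, this error is exponentially small in $\tau$. So $\epsilon_0=2$ is admissible and $\mathcal E_T\ge c/\tau^2$. With constants independent of $\theta_0$, every term in the bound of [9, Theorem 3.8] would be exponentially small in $\tau$, including any logarithmic factors.

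**Example B.3 (Uniformity over Samples).** Let $d=1$, $\alpha=\mu=\theta_0=0$, $F(0;\zeta)=0$ and
$$F'(\theta;\zeta)=\theta+G+\varepsilon\min\big(|\theta|^{-1/10},\,|\theta|U^{-11}\big).$$
Here $G$ is standard normal, $\varepsilon$ is a random sign, $U$ is uniform on $(0,1)$, and the three are independent. Each sample gradient is Lipschitz, $f=\theta^2/2$, and Assumptions 3.3 and 3.7 hold with $\rho=0$.

The term $\eta u^2G$ in the update gives $\mathbb E|\theta_t|^{-3/10}\le C\eta^{-3/10}$ for $t\ge1$. Hence $\|\xi_t\|_3\le C(\eta^{-1/10}+\|\theta_t\|_3)$. Burkholder's inequality gives $\|\theta_t\|_3^2\le C\eta\max_{s<t}\|\xi_s\|_3^2$. By induction, $\|\theta_t\|_3\le C\eta^{2/5}$ for small $\eta$.

For $0<|\theta|\le1$, the minimum above equals $|\theta|^{-1/10}$ with probability $|\theta|^{1/10}$. So the noise variance at $\theta$ is at least $|\theta|^{-1/10}$, and Markov's inequality gives $\mathbb E\xi_t^2\ge c\eta^{-1/25}$ for $t\ge1$. With $\eta=T^{-1/2}$, (5) yields $\mathcal E_T\ge cT^{-49/50}$. The bound of [9, Theorem 3.8] would be $1/T$ up to logarithmic factors.
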